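# A One-Coordinate Proof of the Tight Convergence Rate of Gradient Descent for Eigenvalue Computation

Claude

*Autonomous unpublished manuscript*

## Abstract

Ding, Zhou and Cheng showed that Riemannian gradient descent (RGD) and the deterministic Oja's rule both find the leading eigenvector of a positive semidefinite matrix in $O(\frac1\Delta\ln\frac n\epsilon)$ iterations. We give a short, self-contained proof of both theorems, with the same stepsizes, initialization and error measure. A gradient step multiplies the principal component by a number $1+r$, while it multiplies the length of the iterate by at most $\sqrt{1+r}$. The rate of RGD follows from this alone, without tracking any other component. For Oja's rule, we show that the iterates stay between the unit sphere and its tangent plane at the leading eigenvector. In that region the angle controls the Euclidean error, so no second phase of analysis is needed.

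## 1 Introduction

Gradient steps on the unit sphere are among the most basic ways to compute a leading eigenvector. For a symmetric positive semidefinite (PSD) matrix $A$, RGD repeats

$$\mathbf x_{t+1}=\frac{\mathbf x_t+\eta\,\mathbf g(\mathbf x_t)}{\|\mathbf x_t+\eta\,\mathbf g(\mathbf x_t)\|},\qquad \mathbf g(\mathbf x)=A\mathbf x-(\mathbf x^TA\mathbf x)\,\mathbf x .$$

The deterministic Oja's rule [Oja, 1982] omits the normalization.

For relative eigengap $\Delta$, [Ding *et al.*, 2020] established the rate $O(\frac1\Delta\ln\frac n\epsilon)$ for both algorithms. Their proof for RGD solves an extremal problem on the probability simplex, compares the trajectory with a virtual planar one, and then analyzes the planar recurrence. Their proof for Oja's rule is separate. It imports an angle estimate from [Yi *et al.*, 2005] and studies a noisy fixed point iteration, whose case analysis is deferred to a full version.

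This note contributes the following.

- We prove the rate of RGD from Pythagoras' theorem and the update of a single coordinate (*Lemma 1*). The same computation gives a gap-free rate, which [Xu and Li, 2021] obtained by a separate argument (*Remark 3*).
- We deduce the rate of Oja's rule from the same lemma and the invariant $\langle\mathbf x_t,\mathbf e_1\rangle\le1\le\|\mathbf x_t\|$ (*Lemma 2*). This replaces both the imported estimate and the whole fixed point analysis.

## 2 Related Works

[Xu *et al.*, 2018] used a logarithmic potential to prove a rate for RGD that is quadratic in $1/\Delta$. After [Ding *et al.*, 2020] made the dependence linear, [Xu and Li, 2021] extended the result to all symmetric matrices. Constant stepsizes are also treated in Appendix A of [Lu *et al.*, 2026]. We have not compared our proof with the details of that appendix.

The simplest earlier approach known to us is that of [Xu and Li, 2021]. It views RGD as a power method with varying shifts: step $t$ multiplies the $i$-th eigencomponent by $h_t(\lambda_i)=1+\eta(\lambda_i-\mathbf x_t^TA\mathbf x_t)$. One checks that these multipliers are nonnegative and ordered, and bounds their ratios uniformly in $t$. Our proof uses only the multiplier $h_t(\lambda_1)$. The ratio argument can also be written in a few lines, so for the gap-dependent rate of RGD our saving over it is modest, and lies in the ingredients rather than the length. The larger savings are in the gap-free rate and in Oja's rule.

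Several of our ingredients are known. Tracking the squared overlap with the leading eigenvector, with Pythagoras' theorem for the norm, appears in the analysis of Krasulina's stochastic method by [Balsubramani *et al.*, 2013]. Our bound on the gradient is an instance of the variance inequality of [Bhatia and Davis, 2000]. What we add is to bound the cost of normalization by the very quantity that measures the gain.

For Oja's rule, boundedness was studied in [Karhunen, 1994], and we take the idea of an invariant set from [Yi *et al.*, 2005]. We have not found our two-sided invariant, or its use to remove the second phase, in earlier work. No result of these papers is assumed below.

## 3 Preliminaries and Main Results

Let $A\in\mathbf R^{n\times n}$ be symmetric, with eigenvalues $\lambda_1>\lambda_2\ge\dots\ge\lambda_n\ge0$, unit leading eigenvector $\mathbf e_1$, and *eigengap* $\Delta=1-\lambda_2/\lambda_1$. All norms are Euclidean. With $\mathbf g$ as above, the two algorithms are

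$$\textit{RGD:}\quad\mathbf x_{t+1}=\frac{\mathbf x_t+\eta\,\mathbf g(\mathbf x_t)}{\|\mathbf x_t+\eta\,\mathbf g(\mathbf x_t)\|},\qquad\qquad\textit{Oja's rule:}\quad\mathbf x_{t+1}=\mathbf x_t+\eta\,\mathbf g(\mathbf x_t).$$

Both start from a uniformly random unit vector $\mathbf x_0$. Almost surely $\langle\mathbf x_0,\mathbf e_1\rangle\ne0$, and we choose the sign of $\mathbf e_1$ to make this number positive. Write $\theta_t=\angle(\mathbf x_t,\mathbf e_1)$, and let $\epsilon,\delta\in(0,1)$.

**Theorem 1** (Convergence of RGD). *For $\eta=1/\lambda_1$, the RGD iterates converge to $\mathbf e_1$ almost surely. With probability at least $1-\delta$, we have $\|\mathbf x_t-\mathbf e_1\|\le\epsilon$ for all $t\ge\frac3\Delta\ln\frac n{\delta\epsilon}$.*

**Theorem 2** (Convergence of Oja's rule). *For $\eta=1/(4\lambda_1)$, the iterates of Oja's rule converge to $\mathbf e_1$ almost surely. With probability at least $1-\delta$, we have $\|\mathbf x_t-\mathbf e_1\|\le\epsilon$ for all $t\ge\frac9\Delta\ln\frac n{\delta\epsilon}$.*

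Taking $\delta$ to be any fixed negative power of $n$ gives Theorems 1 and 2 of [Ding *et al.*, 2020].

Replacing $(A,\eta)$ by $(A/\lambda_1,\eta\lambda_1)$ changes neither algorithm, so **from now on $\lambda_1=1$**. For any vector $\mathbf x$, with $q=\langle\mathbf x,\mathbf e_1\rangle$, we then have

$$\|A\mathbf x\|^2\;\le\;\mathbf x^TA\mathbf x\;\le\;\|\mathbf x\|^2-\Delta\,(\|\mathbf x\|^2-q^2).\tag{1}$$

The left inequality holds because the eigenvalues lie in $[0,1]$. The right one holds because those on $\mathbf e_1^\perp$ are at most $1-\Delta$.

Randomness enters the theorems only through a standard fact.

**Proposition 1** (Random initialization). *With probability at least $1-\delta$, we have $\tan\theta_0\le1/\cos\theta_0\le n/\delta$.*

*Proof.* Write $\mathbf x_0=\mathbf z/\|\mathbf z\|$ with $\mathbf z$ uniform in the unit ball, so that $\cos\theta_0\ge|\langle\mathbf z,\mathbf e_1\rangle|$. Let $V$ be the volume of the $(n-1)$-dimensional unit ball. The part of the ball where $|\langle\mathbf z,\mathbf e_1\rangle|<\delta/n$ has volume at most $2V\delta/n$. The whole ball contains the double cone with apexes $\pm\mathbf e_1$ over its equator, which has volume $2V/n$. □

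Sections 4 and 5 prove *Theorem 1* and *Theorem 2*, respectively.

## 4 Riemannian Gradient Descent

We compare the growth of the principal component with the growth of the length.

**Lemma 1** (One-step progress). *Let $\mathbf x$ be a unit vector with $\theta=\angle(\mathbf x,\mathbf e_1)<\pi/2$, and let $0<\eta\le1$. Then $\mathbf y=\mathbf x+\eta\,\mathbf g(\mathbf x)$ makes an angle $\theta'\le\theta$ with $\mathbf e_1$, and*

$$\tan^2\theta'\le\frac{\tan^2\theta}{1+\eta\Delta}.$$

*Proof of Lemma 1.* Put $\rho=\mathbf x^TA\mathbf x\in[0,1]$ and $r=\eta(1-\rho)$. The vector $\mathbf g(\mathbf x)$ is the part of $A\mathbf x$ orthogonal to $\mathbf x$, and $\|A\mathbf x\|^2\le\rho$ by (1). Hence

$$\langle\mathbf y,\mathbf e_1\rangle=(1+r)\cos\theta,\qquad\|\mathbf y\|^2=1+\eta^2(\|A\mathbf x\|^2-\rho^2)\le1+\eta\rho r\le1+r,$$

and therefore

$$\cos\theta'\ge\sqrt{1+r}\,\cos\theta.\tag{2}$$

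In particular $\theta'\le\theta$, so (1) gives $r\ge\eta\Delta\sin^2\theta\ge\eta\Delta\sin^2\theta'$. Substituting this into (2),

$$1+\tan^2\theta=\frac1{\cos^2\theta}\ge\frac{1+\eta\Delta\sin^2\theta'}{\cos^2\theta'}=1+(1+\eta\Delta)\tan^2\theta'.\qquad\square$$

*Proof of Theorem 1.* Normalization preserves angles, and a chord is no longer than its arc. So *Lemma 1* with $\eta=1$ gives

$$\|\mathbf x_t-\mathbf e_1\|\le\theta_t\le\tan\theta_t\le(1+\Delta)^{-t/2}\tan\theta_0\le e^{-\Delta t/3}\tan\theta_0,$$

where the last step uses $1+\Delta\ge2^\Delta\ge e^{2\Delta/3}$. Now apply *Proposition 1*. □

The following remarks are not needed for either theorem.

**Remark 1** (Tightness). Let $\lambda_2=\dots=\lambda_n=1-\Delta$, with $\Delta,\epsilon\le\frac12$ and $n\ge9$. A step with $\eta=1$ multiplies the principal component by $1+r$ and the rest by $1+r-\Delta$. Thus $\tan\theta_t\ge(1-\Delta)^t\tan\theta_0\ge e^{-2\Delta t}\tan\theta_0$.

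Since $\mathbf E\cos^2\theta_0=1/n$, Markov's inequality gives $\tan^2\theta_0\ge\sqrt n-1$ with probability at least $1-n^{-1/2}$. Error at most $\epsilon$ forces $\sin\theta_t\le\epsilon$, and hence $\tan\theta_t\le2\epsilon$. On that event, this requires

$$t\ge\frac1{4\Delta}\ln\frac{\sqrt n-1}{4\epsilon^2}=\Omega\Big(\frac1\Delta\ln\frac n\epsilon\Big).$$

**Remark 2** (The constant). Within their proof, [Ding *et al.*, 2020] obtain the factor $(1+\Delta)^{-t}$ where we have $(1+\Delta)^{-t/2}$. This does not affect the theorem, but their factor can also be recovered without a reduction to the plane.

Take $\eta=1$ and $M=I-A$. Write $\mathbf x=\cos\theta\,\mathbf e_1+\sin\theta\,\mathbf u$ with a unit vector $\mathbf u\perp\mathbf e_1$, and put $m=\mathbf u^TM\mathbf u\ge\Delta$. Then $\mathbf y=(1+r)\mathbf x-M\mathbf x$ and $r=m\sin^2\theta\le m$. The eigenvalues of $M$ on $\mathbf e_1^\perp$ lie in $[\Delta,1]$, so

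$$\tan\theta'=\Big\|\mathbf u-\frac{M\mathbf u}{1+r}\Big\|\tan\theta\le\Big\|\mathbf u-\frac{M\mathbf u}{1+m}\Big\|\tan\theta=\frac{\sqrt{1+\|M\mathbf u-m\mathbf u\|^2}}{1+m}\tan\theta.$$

Moreover,

$$1+\|M\mathbf u-m\mathbf u\|^2\le1+\|M\mathbf u-\Delta\mathbf u\|^2\le1+m-\Delta\le\Big(1+\frac{m-\Delta}{1+\Delta}\Big)^2=\Big(\frac{1+m}{1+\Delta}\Big)^2.$$

Hence $\tan\theta'\le\tan\theta/(1+\Delta)$.

**Remark 3** (Gap-free rate). Inequality (2) does not use the eigengap. Let $\eta=1$ and $r_t=1-\mathbf x_t^TA\mathbf x_t\in[0,1]$. Multiplying (2) over $t<T$ gives $\prod_{t<T}(1+r_t)\le1/\cos^2\theta_0$.

The sequence $r_t$ is nonincreasing. Indeed, $\mathbf x_{t+1}$ is parallel to $S\mathbf x_t$ for the PSD matrix $S=A+r_tI$. With $m_k=\mathbf x_t^TS^k\mathbf x_t$, the Cauchy–Schwarz inequality gives

$$\mathbf x_{t+1}^TS\mathbf x_{t+1}=m_3/m_2\ge m_2/m_1\ge m_1/m_0=\mathbf x_t^TS\mathbf x_t.$$

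Since $1+r_t\ge2^{r_t}$, with probability at least $1-\delta$ we get

$$1-\mathbf x_T^TA\mathbf x_T\le\frac2T\log_2\frac n\delta .$$

For comparison, Theorem 2 of [Xu and Li, 2021] reaches objective error $\epsilon$ in $O(\frac1\epsilon\ln\frac n\epsilon)$ steps, through a case analysis with an auxiliary polynomial. Their setting of a general symmetric matrix reduces to ours, because replacing $A$ by $A-\lambda_nI$ leaves $\mathbf g$ unchanged on the sphere.

## 5 Oja's Rule

Without normalization, a small angle need not mean a small error, since the length could be wrong. We exclude this by trapping the iterates in the set

$$K=\{\mathbf x:\;0<\langle\mathbf x,\mathbf e_1\rangle\le1\le\|\mathbf x\|^2\le2\}.$$

**Lemma 2** (Between the sphere and the tangent plane). *If $\mathbf x\in K$, then $\mathbf y=\mathbf x+\frac14\mathbf g(\mathbf x)$ lies in $K$, and $\|\mathbf x-\mathbf e_1\|\le\tan\angle(\mathbf x,\mathbf e_1)$.*

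*Proof of Lemma 2.* Put $q=\langle\mathbf x,\mathbf e_1\rangle$, $N=\|\mathbf x\|^2$ and $\rho=\mathbf x^TA\mathbf x$, so that $q^2\le\rho\le N\le2$. The new principal component is $q+\frac14q(1-\rho)$. It is positive, and it is at most $q+\frac14q(1+q)(1-q)\le q+(1-q)=1$.

Next, $\langle\mathbf x,\mathbf g(\mathbf x)\rangle=\rho(1-N)$, so

$$\|\mathbf y\|^2-1=\Big(1-\frac\rho2\Big)(N-1)+\frac{\|\mathbf g(\mathbf x)\|^2}{16}.$$

Both terms are nonnegative. By (1), $\|\mathbf g(\mathbf x)\|^2=\|A\mathbf x\|^2-(2-N)\rho^2\le\rho$, so their sum is at most $1-\frac\rho2+\frac\rho{16}\le1$. Thus $\mathbf y\in K$.

Finally, let $w=N-q^2$. Since $w\ge1-q^2\ge1-q\ge0$,

$$\|\mathbf x-\mathbf e_1\|^2=w+(1-q)^2\le w+\frac{w(1-q^2)}{q^2}=\frac w{q^2}=\tan^2\angle(\mathbf x,\mathbf e_1).\qquad\square$$

*Proof of Theorem 2.* Since $\mathbf x_0\in K$, *Lemma 2* keeps every iterate in $K$. With $\mathbf u=\mathbf x_t/\|\mathbf x_t\|$, the update reads

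$$\frac{4\,\mathbf x_{t+1}}{\|\mathbf x_t\|}=c\,\mathbf u+\mathbf g(\mathbf u),\qquad c=4-(\|\mathbf x_t\|^2-1)\,\mathbf u^TA\mathbf u\in[3,4].$$

So the direction of the iterate takes an RGD step of size $1/c\in[\frac14,\frac13]$. *Lemma 2* and *Lemma 1* now give

$$\|\mathbf x_t-\mathbf e_1\|\le\tan\theta_t\le(1+\Delta/4)^{-t/2}\tan\theta_0\le e^{-\Delta t/9}\tan\theta_0,$$

where the last step uses $1+\Delta/4\ge(5/4)^\Delta\ge e^{2\Delta/9}$. Now apply *Proposition 1*. □

## 6 Conclusions

The inequality $\cos\theta'\ge\sqrt{1+r}\,\cos\theta$ gives both the tight gap-dependent rate of RGD and a gap-free rate. With one invariant set, it also gives the rate of Oja's rule in Euclidean norm. Neither theorem of [Ding *et al.*, 2020] requires dimension reduction, chaining or a noisy fixed point iteration.
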